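\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\mR{\mathbb{R}}
\def\1{\mathbf{1}}
\def\cL{\mathcal{L}}
\def\cZ{\mathcal{Z}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\Km{K_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf Estimating the Hidden Eigenvalues of a Network with Many Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eigengap methods count communities through the eigenvalues that separate from the bulk of the adjacency spectrum. They miss the eigenvalues of the edge probability matrix $P$ below the Kesten--Stigum threshold $\sqrt d$, where $d$ is the largest variance of a node degree. We show that these hidden eigenvalues can be estimated when they are numerous, and we determine how accurately. For a network with $n$ nodes and independent edges, we assume that $d/\log n\to\infty$ and that all edge probabilities are $O(d/n)$. No block structure or eigengap is required. If $P$ is positive semidefinite with rank $K\to\infty$, an explicit estimator based on the Ihara zeta function has, with probability tending to one, total absolute error over all eigenvalues at most
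$$\Big(\frac{\pi^2}{6\sqrt3}+\varepsilon\Big)\frac{K\sqrt d}{\log K}.$$
The estimator does not use $K$, and the constant is the exact minimax constant when $K=o(\sqrt d)$. For indefinite $P$, under an incoherence condition if expected degrees exceed $\sqrt n/2$, we obtain the same rate, and the exact constant away from zero. The upper bounds extend to full-rank matrices such as graphon models. Under the same assumptions, $K$ can be estimated with vanishing relative error when the weakest nonzero eigenvalue is of larger order than $\sqrt d/\log^2K$ in the semidefinite case, or $\sqrt d/\log K$ in general. In an explicit range of $K$, we prove that both thresholds are necessary.
\end{abstract}

\noindent{\bf KEY WORDS:} Block Models; Graphon; Ihara Zeta Function; Kesten--Stigum Threshold; Minimax Estimation; Number of Communities

\section{INTRODUCTION}

Fitting a block model to a network begins with choosing the number of communities. A common approach is to look for a gap in the eigenvalues of the adjacency matrix. The gap of real interest, however, lies in the eigenvalues of its expectation. This paper asks how much of that unobserved spectrum can be learned from a single network.

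Let $A\in\mR^{n\times n}$ be a symmetric adjacency matrix with zero diagonal and independent entries
\begin{equation}\label{model}
A_{ij}\sim \mathrm{Bernoulli}(P_{ij}),\qquad i<j,
\end{equation}
where $P\in[0,1]^{n\times n}$ is symmetric. Order the eigenvalues of $P$ so that $|\lambda_1|\ge\cdots\ge|\lambda_n|$, and define the noise level and the signal strengths by
\begin{equation}
d=\max_i\sum_{j\ne i}P_{ij}(1-P_{ij}),\qquad \theta_k=|\lambda_k|/\sqrt d .
\end{equation}
Two families of models motivate our study.

\medskip\noindent{\bf (a) Block models.} The stochastic block model (Holland et al., 1983), together with its degree-corrected (Karrer and Newman, 2011) and mixed membership (Airoldi et al., 2008) versions, has the form $P_{ij}=\omega_i\omega_j\pi_i^\top Q\pi_j$. Here $Q$ is $K\times K$, the $\pi_i$ are membership vectors, and the $\omega_i$ are degree parameters. In nondegenerate cases, the number of communities $K$ is the rank of $P$. We call a network \emph{assortative} if $P$ is positive semidefinite.

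\medskip\noindent{\bf (b) Graphon models.} Here $P_{ij}=\rho\,\mathcal W(x_i,x_j)$ for a kernel $\mathcal W$ and latent positions $x_i$ (Wolfe and Olhede, 2013). The rank is typically $n$, and the role of $K$ is played by the number of eigenvalues above a given level.

\medskip
When the degree variances are equal and the rank is small, $\lambda_k$ produces an outlying eigenvalue of $A$ only if $\theta_k>1$ (Benaych-Georges and Nadakuditi, 2011; Han et al., 2023). This is the Kesten--Stigum threshold, and we call the eigenvalues with $\theta_k<1$ \emph{hidden}. The related literature falls into three groups.

First, many methods count eigenvalues above the threshold. They include the non-backtracking and Bethe Hessian methods (Saade et al., 2014; Bordenave et al., 2018; Stephan and Massouli\'e, 2020; Dong and McKenzie, 2026). Our starting point is the eigengap ratio test of Wu et al. (2024), which fits no model and lets $K$ diverge. Its sequel (Wu et al., 2026) assumes $|\lambda_K|\ge cnp/K$ and $K^2=o(n^{1/3}p)$, where $p$ is the order of the edge probabilities. These papers leave open the treatment of graphons and the optimal trade-off between sparsity and $K$.

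Second, a bounded number of hidden eigenvalues cannot in general be estimated consistently, although they shift the cycle counts of the graph (Mossel et al., 2015). Jung et al. (2020) and Han et al. (2023) use linear spectral statistics to estimate a fixed rank, with nonvanishing error probability, when the hidden eigenvalues share one known value.

Third, polynomial approximation and moment matching give logarithmic gains in estimating nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019) and covariance spectra (Kong and Valiant, 2017). The closest result to ours is that of Th\'epaut and Verzelen (2021). For a matrix observed in Gaussian noise of known variance, they find the minimax rate for the singular values, up to constants and in terms of the ambient dimension. A network poses further difficulties: the variances are unknown and unequal, the rank may be far smaller than $n$, and $\theta_1$ diverges.

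\begin{table}[t]
\centering\scriptsize
\caption{Scope of the present results and of the closest earlier work.}\label{tab}
\medskip
\begin{tabular}{l|c|c|c|c}
\hline
Feature & This paper & Wu et al. & Han et al. & Th\'epaut and\\
 & & (2024, 2026) & (2023) & Verzelen (2021)\\
\hline
Networks without a specified block model & \checkmark & \checkmark & $\times$ & $\times$\\
Diverging rank & \checkmark & \checkmark & $\times$ & \checkmark\\
Hidden eigenvalues of unknown size & \checkmark & $\times$ & $\times$ & \checkmark\\
Exact minimax constant for the spectrum & assortative case & $\times$ & $\times$ & $\times$\\
Exact recovery of $K$ & $\times$ & \checkmark & $\times$ & $\times$\\
\hline
\end{tabular}
\end{table}

We propose an estimator of the whole sequence $(|\lambda_k|)$; see Table \ref{tab} for a comparison. Assume that $d/\log n\to\infty$ and $\max P_{ij}=O(d/n)$. For an assortative network of rank $K\to\infty$, an eigenvalue of strength $\theta$ contributes at most
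$$\frac{\pi^2\sqrt\theta\,(1-\theta)_++\varepsilon}{4\log K}\,\sqrt d$$
to our bound on the total error, provided the strengths are not almost all negligible. The hardest eigenvalues therefore lie at one third of the Kesten--Stigum threshold, where the coefficient is $\pi^2/(6\sqrt3)$. For $K=o(\sqrt d)$, we prove that no estimator has a smaller worst-case constant. We also treat indefinite and full-rank $P$, under Condition (C2) below. Under the signal condition $|\lambda_K|\gtrsim np/K$ and the growth condition (C3), the ratio-consistent estimation of $K$ is possible exactly when $K=o\{\sqrt{np}\log^2(np)\}$ for assortative networks, and $K=o\{\sqrt{np}\log(np)\}$ in general. Ratio consistency is a weaker goal than the exact recovery studied by Wu et al. (2026).

The argument has three parts. We first show that the reciprocal Ihara zeta function of the network reproduces $\det(I-P/r)$, for complex $r$ outside the disc of radius $\sqrt d$, up to two nuisance parameters and a bounded random factor. A conformal map of this disc onto a strip then turns the problem into a deconvolution in which the frequencies up to $(4/\pi)\log K$ are observable. Finally, a Poisson prior on the eigenvalues reduces the lower bound, for all $K$ in our range, to a rank-one calculation.

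\section{METHOD AND THEORETICAL PROPERTIES}

\subsection{The Estimation Problem}

Let $N(\lambda)=\#\{k:|\lambda_k|>\lambda\}$ for $\lambda>0$. In a block model, $N(\lambda)=K$ for all $\lambda<|\lambda_K|$. For an estimator $\hat N$ and a fixed $a\ge0$, consider the loss
\begin{equation}
\cL_a=\frac1{\sqrt d}\int_{a\sqrt d}^\infty|\hat N(\lambda)-N(\lambda)|\,d\lambda .
\end{equation}
Any $\hat N$ yields the estimates $\hat\lambda_k=\int_0^\infty[\hat N(\lambda)-k+1]_0^1\,d\lambda$, where $[\cdot]_0^1$ denotes truncation to $[0,1]$. The same formula applied to $N$ returns $|\lambda_k|$. Since $\sum_k|[x-k+1]_0^1-[y-k+1]_0^1|\le|x-y|$, we have
\begin{equation}\label{l1}
\sum_{k}\big|\hat\lambda_k-|\lambda_k|\big|\le\sqrt d\,\cL_0 ,
\end{equation}
with equality when $\hat N$ is a counting function. Hence $\cL_0$ and the normalized total eigenvalue error have the same minimax value.

\subsection{A Zeta-Function Based Estimator}

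The estimator has two versions. The version $\nu=1$ applies to any network, and \emph{the version $\nu=2$ is used only for assortative networks}. Fix $\eta\in(0,1/2]$. Every value of $\eta$ gives the optimal rate, and small values approach the optimal constant. Define
$$\cD_\eta=\{z\in\mathbb C:|z|<1+\eta\ \text{ or }\ |\im z|<\eta\},\qquad \cZ_\eta=\mathbb C\setminus\cD_\eta .$$

\noindent{\bf Step 1: the zeta function.} Let $D_i$ be the degrees, $D_{\max}$ their maximum, and $n_E$ the number of edges. Fix a smooth compactly supported $\chi:\mR\to[0,1]$ that equals one on $[-5,5]$. Estimate the degree variances by
$$\hat V_i=\begin{cases}D_i,& D_{\max}\le\sqrt n,\\ \big[A^2\chi(A/\sqrt{D_{\max}})\big]_{ii},& D_{\max}>\sqrt n,\end{cases}$$
where $\chi$ acts on the eigenvalues. Put $\hat V=\diag(\hat V_i)$ and $\hat d=\max_i\hat V_i$. If $\hat d=0$, set $\hat N=0$. Otherwise, let
\begin{equation}\label{Z}
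Z(r)=(1-r^{-2})^{n_E}\det\Big(I+\frac{\hat V-rA}{r^2-1}\Big),\qquad
\hat F(z)=\frac{rZ'(r)}{Z(r)}\Big|_{r=z\sqrt{\hat d}} .
\end{equation}
When $\hat V_i=D_i$, the function $Z$ is the reciprocal of the Ihara zeta function at $1/r$ (Bass, 1992). For nonreal $z$ with $|z|>1$, the matrix $r+(\hat V-I)/r-A$ has a definite imaginary part, so $\hat F(z)$ is well defined.

\medskip\noindent{\bf Step 2: the bandwidth.} Let $\hat J(R)=-\frac14\sum_{z^4=-R^4}\hat F(z)$, and set
\begin{equation}
m=\max\{\hat J(2),e^5\},\qquad \Omega=\frac4\pi(1-\eta)\log m,\qquad B=\log^2m,\qquad R=B^2 .
\end{equation}

\noindent{\bf Step 3: an analytic step function.} Let $\kappa:\mR\to[0,1]$ be even, smooth, supported in $(-1,1)$ and equal to one on $[-1+\eta,1-\eta]$, with $|\kappa'|\le2/\eta$. Let $q$ be the Fourier transform of a real, even, smooth function supported in $[-1,1]$, such that $q(y)=1+O(y^6)$ at zero. This expansion can be arranged by multiplying by an even polynomial. Define
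\begin{align*}
S(y)&=\frac12+\frac12\int_0^1\kappa(\xi)\cot(\pi\xi/2)\sin(\xi y)\,d\xi,\\
\varphi_s(y)&=S(y-s)+S(-y-s)-2q(y)\sum_{j\in\{0,2,4\}}S^{(j)}(-s)\frac{y^j}{j!}.
\end{align*}
Let $v$ be the conformal map of the star-shaped domain $\{\zeta:\zeta^\nu\in\cD_\eta\}$ onto the strip $\{|\im y|<\pi/4\}$ with $v(0)=0$ and $v'(0)>0$. By symmetry, $v$ is odd and maps $\mR$ increasingly onto $\mR$. For $t>0$, put
$$u(t)=v(t^{1/\nu}),\qquad f_t(z)=\varphi_{\Omega u(t)}\big(\Omega v(z^{1/\nu})\big).$$
Because $\varphi_s$ is even, $f_t$ is analytic on $\cD_\eta$ and does not depend on the choice of root. It approximates the indicator of $\{|x|>t\}$.

\medskip\noindent{\bf Step 4: the estimator.} For $0<t\le B$, define
\begin{equation}\label{est}
\hat N(t\sqrt{\hat d})=\hat J(R)+\frac1{2\pi i}\int_{\partial\cD_{\eta/2}}\frac{f_t(z)\hat F(z)}{1+(z/R)^4}\,\frac{dz}{z},
\end{equation}
where the boundary is positively oriented. For $\lambda>B\sqrt{\hat d}$, let $\hat N(\lambda)$ be the number of eigenvalues of $A$ that exceed $\lambda$ in absolute value. The procedure uses neither $K$ nor an upper bound on it.

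\subsection{Asymptotics of the Zeta Function}

All limits are taken as $n\to\infty$, and $P$ may depend on $n$ arbitrarily. Let $\mathbf u_k$ be orthonormal eigenvectors of $P$, and put $\ell_i=\sum_k\min(1,\theta_k)\mathbf u_k(i)^2$. We impose the following conditions for a constant $L\ge1$.
\begin{itemize}
\item[(C1)] $d/\log n\to\infty$ and $\max_{i,j}P_{ij}\le Ld/n$.
\item[(C2)] Either every expected degree is at most $\sqrt n/2$, or $\max_i\ell_i\le L/\sqrt n$.
\end{itemize}
Condition (C1) covers dense networks as well as sparse ones, and puts no lower bound on the individual $P_{ij}$. For assortative networks, (C2) follows from (C1), because $\ell_i\le P_{ii}/\sqrt d\le\sqrt{L/n}$. It also holds when $P$ has rank $K=O(\sqrt n)$ and $\sum_{k\le K}\mathbf u_k(i)^2=O(K/n)$.

\begin{theorem}\label{t1}
Under (C1) and (C2), $\hat d/d\to1$ in probability. Moreover, there are real random variables $c_1,c_2$ such that, for every fixed $\eta>0$,
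$$\sup_{z\in\cZ_\eta}\ \frac1{|z|^{3}}\,\Big|\hat F(z)-\sum_{k=1}^n\frac{\lambda_k}{z\sqrt{\hat d}-\lambda_k}-\frac{c_1}z-\frac{c_2}{z^2}\Big|=O_P(1).$$
\end{theorem}

The error is bounded whatever the rank, while every eigenvalue of order $\sqrt d$, hidden or not, contributes a term of order one. The nuisance terms cancel in \eqref{est}. For related limits of characteristic polynomials of matrices with independent identically distributed entries, see Bordenave et al. (2022) and Coste (2023).

\subsection{Estimation Accuracy}

Define the effective rank $K_e=\sum_k\min(1,\theta_k^4)$, which is at most the rank of $P$. Also define
$$w_1(t)=(1-t^2)_+,\qquad w_2(t)=2\sqrt t\,(1-t)_+,\qquad c_\nu^*(a)=\frac{\pi^2}8\sup_{t\ge a}w_\nu(t).$$
In particular, $c_2^*(0)=\pi^2/(6\sqrt3)\approx0.95$, and $c_1^*(a)=\pi^2(1-a^2)/8$ for $a\le1$.

\begin{theorem}\label{t2}
Assume (C1), (C2) and $K_e\to\infty$. The rank of $P$ is unrestricted.

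(a) For every fixed $\eta$ there is a constant $C$ such that, with probability tending to one,
$\cL_0\le C\sum_k\min(\theta_k,1/\log K_e)$.

(b) Let $(\nu,a)\ne(1,0)$ and $\varepsilon>0$. For every sufficiently small fixed $\eta$ there is a constant $C$ such that, with probability tending to one,
$$\cL_a\le\sum_k\min\Big\{C\theta_k,\ \frac{\pi^2w_\nu(\theta_k\vee a)+\varepsilon}{8\log K_e}\Big\}.$$
\end{theorem}

\begin{corollary}\label{cor}
Assume (C1), (C2) and $\mathrm{rank}(P)\le\Km$, where $\Km\to\infty$. With probability tending to one, $\cL_0\le C\Km/\log\Km$. If $(\nu,a)\ne(1,0)$, $\varepsilon>0$ and $\eta$ is sufficiently small, then, with probability tending to one,
$$\cL_a\le\{c_\nu^*(a)+\varepsilon\}\,\Km/\log\Km .$$
\end{corollary}

The next theorem concerns the count at a single level, which may tend to zero.

\begin{theorem}\label{t3}
Assume (C1), (C2) and $K_e\to\infty$. Let $t=t_n\in(0,1]$ satisfy $t\log^\nu K_e\to\infty$. There is a constant $C$ such that, for every fixed $\delta\in(0,1)$,
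$$\big|\hat N(t\sqrt{\hat d})-N(t\sqrt d)\big|\le C\,\#\{k:|\theta_k/t-1|\le\delta\}+o_P(1)\sum_k\min(1,\theta_k/t)^3 .$$
In particular, suppose that (C1) and (C2) hold, $P$ has rank $K$, $t\le\min(1,\theta_K/2)$ and $t\log^\nu K\to\infty$. Then $\hat K=\hat N(t\sqrt{\hat d})$ satisfies $\hat K/K\to1$ in probability.
\end{theorem}

\begin{remark}\rm
Corollary \ref{cor} gives a test of $H_0:K\le K_0$ for assortative networks satisfying (C1), with $K_0\to\infty$. Take $\eta$ small, and reject when $\sum_{k>K_0}\hat\lambda_k>K_0\sqrt{\hat d}/\log K_0$. By \eqref{l1} and $c_2^*(0)<1$, the size tends to zero, with no condition on signal strength under $H_0$. The power tends to one if $K=O(K_0)$ and $\sum_{k>K_0}\theta_k\gg K_0/\log K_0$, even when every additional eigenvalue is hidden.
\end{remark}

\subsection{Minimax Optimality}

Let $\mathcal P_1$ consist of the symmetric matrices $P$ of rank at most $\Km$ such that $p/2\le P_{ij}\le3p/2$ for all $i,j$, and such that the projection onto the range of $P$ has diagonal entries at most $n^{-1/2}$. Let $\mathcal P_2$ consist of its positive semidefinite members. We assume the following growth condition.
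\begin{itemize}
\item[(C3)] $p\le1/2$, $np/\log n\to\infty$, $\Km\to\infty$, $\Km=o(\sqrt n)$, and \\ $\Km\min(\Km,\log n)=o(np)$.
\end{itemize}
Both classes then satisfy (C1) and (C2) with $L=13$ for large $n$. Let $\mathcal R_\nu(a)$ be the infimum of the numbers $x$ for which some estimator has $\Prob(\cL_a\le x)\ge0.9$ for all $P\in\mathcal P_\nu$. The estimator may be any function of $A$, and may depend on $p$ and $\Km$.

\begin{theorem}\label{t4}
Assume (C3).

(a) Let $0\le a<1$. If $\nu=2$, assume also that $\Km\le\sqrt{np}/4$. If $(\nu,a)\ne(1,0)$, then
$$\mathcal R_\nu(a)=\{c_\nu^*(a)+o(1)\}\frac{\Km}{\log\Km}.$$
In the remaining case, $\mathcal R_1(0)\asymp\Km/\log\Km$.

(b) Let $0<\vartheta_n\le\min\{1,\sqrt{np}/(4\Km)\}$. Consider the matrices in $\mathcal P_\nu$ with rank $K\ge\Km/3$ and $\theta_K\ge\vartheta_n$. An estimator with $\tilde K/K\to1$ in probability, uniformly over these matrices, exists if and only if $\vartheta_n\log^\nu\Km\to\infty$.
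\end{theorem}

The extra restriction for $\nu=2$ in part (a) has the natural order. Indeed, $\tr P\le3np/2$, so a matrix in $\mathcal P_2$ has only $O(\sqrt{np})$ eigenvalues of order $\sqrt d$ or larger.

For $\Km\ge\sqrt{np}/4$, the choice $\vartheta_n=\sqrt{np}/(4\Km)$ in part (b) corresponds to the signal condition $|\lambda_K|\gtrsim np/K$ of Wu et al. (2026). The criterion then reads
\begin{equation}\label{trade}
\Km=o\{\sqrt{np}\,\log^\nu(np)\}.
\end{equation}
The boundary in \eqref{trade} lies within the range (C3) whenever $\log^3n\le np\le n/\log^5n$.

\section{EXAMPLES}

\subsection{Degree-Corrected Block Models}

Take $Q=\rho(\1\1^\top+4I)$, as in the simulations of Wu et al. (2024). Allow unknown community sizes of order $n/K$, and unknown degree parameters bounded away from zero and infinity. Suppose that $n\rho/\log n\to\infty$ and $\max P_{ij}\le1/2$. Then $P$ is positive semidefinite, (C1) holds, and $\theta_k\asymp\sqrt{n\rho}/K$ for $2\le k\le K$. Once $K$ exceeds a large multiple of $\sqrt{n\rho}$, every eigenvalue except the first is hidden. Theorem \ref{t3}, with a suitable $t$, still gives $\hat K/K\to1$ for all diverging $K=o\{\sqrt{n\rho}\log^2(n\rho)\}$.

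\subsection{Graphon Models}

Let $P_{ij}=\rho\mathcal W(i/n,j/n)\le1/2$, where $n\rho/\log n\to\infty$ and
$$\mathcal W(x,y)=c_0+2\sum_{l\ge1}l^{-\beta}\cos\{2\pi l(x-y)\}>0,\qquad\beta>1 .$$
This circulant matrix is positive definite. With $K_*=2(n\rho/\sqrt d)^{1/\beta}$, we have $\theta_k\asymp(K_*/k)^\beta$, and the ratio of the two sides tends to one when $1\ll k\ll n$. Thus about $K_*$ eigenvalues exceed the threshold, and the hidden strengths sum to order $K_*$.

Theorem \ref{t2}(a) gives $\cL_0=O_P(K_*\log^{1/\beta-1}K_*)=o_P(K_*)$. In Theorem \ref{t3}, the two error terms are $O(\delta)$ and $o_P(1)$ times $N(t\sqrt d)\sim K_*t^{-1/\beta}$. The counting function is therefore ratio-consistently estimated at every level where its value is at least $K_*$ and is $o(K_*\log^{2/\beta}K_*)$.

\section{CONCLUDING REMARKS}

Our results are asymptotic and the gains are logarithmic. We have not studied finite-sample performance. Three theoretical questions remain. First, we have not found the exact constant for indefinite $P$ with $a=0$, where the nuisance terms in Theorem \ref{t1} affect the leading order of our bound. Second, the lower bounds concern low-rank matrices, and they do not exclude better procedures that exploit non-overlapping memberships. Third, networks of bounded degree are not covered by (C1).

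\section*{SUPPLEMENTARY MATERIAL}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

Section S.1 fixes notation. Section S.2 contains two lemmas, from which Section S.3 derives Theorem \ref{t1}. Section S.4 proves the upper bounds, and Section S.5 proves Theorem \ref{t4}.

\subsection*{S.1\quad Notation}

Constants $c,C$ may depend on $L$, $\eta$, $a$ and the fixed auxiliary functions. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. Put
$$X=\frac A{\sqrt d},\quad M=\frac P{\sqrt d},\quad W=X-M,\quad T_i=\sum_{j\ne i}M_{ij}^2,\quad \hat T_i=\frac{D_i-\hat V_i}d ,$$
and let $T,\hat T$ be the corresponding diagonal matrices. Condition (C1) gives
\begin{equation}\label{basic}
M_{ij}^2\le L/n,\qquad \E X_{ij}^2\le L/n,\qquad (M^2)_{ii}\le L^2d/n\le L^2 .
\end{equation}
We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Suppose a symmetric matrix has independent centered entries bounded by $b$, and its row variances sum to at most one. For $0<\epsilon\le1/2$, its norm exceeds $2\sqrt2(1+\epsilon)+x$ with probability at most $n\exp(-c_\epsilon x^2/b^2)$. The diagonal of $W$ is $O(n^{-1/2})$. Together with Bernstein's inequality, this shows that the event
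$$\mathcal A=\{\|W\|\le3,\ d/2\le D_{\max}\le2Ld\}$$
has probability tending to one. Under the first alternative of (C2), we also include $D_{\max}\le\sqrt n$ in $\mathcal A$.

\subsection*{S.2\quad Two Lemmas}

\begin{lemma}\label{lv}
Under (C1) and (C2), $\E|\hat T_i-T_i|^4\1_{\mathcal A}\le Cn^{-2}$ for every $i$. Consequently, $\|\hat T-T\|_F=O_P(1)$, $\|\hat T-T\|=o_P(1)$, $\|\hat T\|_*=O_P(d)$, and $\hat d/d\to1$ in probability.
\end{lemma}

\begin{proof}
We work on $\mathcal A$. If $D_{\max}\le\sqrt n$, then $\hat T=0$ and $d\le2\sqrt n$, so $T_i\le Cn^{-1/2}$ by \eqref{basic}.

Otherwise, $d\ge\sqrt n/(2L)$ and $\ell_i\le L/\sqrt n$. Let $\phi(x)=x^2\chi(x\sqrt{d/D_{\max}})$. Then $\hat V_i/d=\phi(X)_{ii}$ and $\phi(W)=W^2$, so that
$$\hat T_i-T_i=2\sum_{j\ne i}W_{ij}M_{ij}-M_{ii}^2+\{\phi(W)-\phi(X)\}_{ii}.$$
The first two terms have $L^4$ norm $O(n^{-1/2})$ by Rosenthal's inequality and \eqref{basic}.

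For the last term, take $\zeta$ in a bounded set with $y=|\im\zeta|>0$. Put $G_W=(W-\zeta)^{-1}$, $G_X=(X-\zeta)^{-1}$, $\mathbf a=G_We_i$, $\mathbf b=G_Xe_i$ and $\Lambda=\min(1,|M|)^{1/2}$. Both $G_X$ and $G_XM=I-G_X(W-\zeta)$ have norm at most $C/y$. Split $\mathbf a$ according to whether $\theta_k>1$ or $\theta_k\le1$. This gives
$$\|\mathbf b-\mathbf a\|=\|G_XM\mathbf a\|\le Cy^{-1}\|\Lambda\mathbf a\| .$$
Since $M\mathbf b=(W-\zeta)(\mathbf a-\mathbf b)$, the Cauchy--Schwarz inequality yields
$$|(G_X-G_W)_{ii}|=|\mathbf a^\top M\mathbf b|\le\|\Lambda\mathbf a\|\,(\|\Lambda\mathbf b\|+\|M\mathbf b\|)\le Cy^{-1}\|\Lambda\mathbf a\|^2 .$$
Let $G^{(i)}$ be the resolvent of $W$ with row and column $i$ removed, padded with zeros. By the Schur complement formula,
$$\|\Lambda\mathbf a\|\le y^{-1}\Big(\ell_i^{1/2}+\Big\|\sum_{j\ne i}W_{ij}\mathbf c_j\Big\|\Big),\qquad \mathbf c_j=\Lambda G^{(i)}e_j .$$
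The $\mathbf c_j$ are independent of row $i$. They satisfy $\|\mathbf c_j\|\le1/y$ and $\sum_j\|\mathbf c_j\|^2\le\|\Lambda\|_F^2/y^2\le L\sqrt n/y^2$. Rosenthal's inequality in Hilbert space therefore gives
$$\E\Big\|\sum_{j\ne i}W_{ij}\mathbf c_j\Big\|^8\le Cy^{-8}\big(n^{-2}+n^{-1/2}d^{-3}\big)\le Cy^{-8}n^{-2}.$$
Thus $(G_X-G_W)_{ii}\1_{\mathcal A}$ has $L^4$ norm at most $Cy^{-5}n^{-1/2}$. On $\mathcal A$, the function $\phi$ has an almost analytic extension, supported in a fixed bounded set, with $|\bar\partial\tilde\phi|\le Cy^5$. The Helffer--Sj\"ostrand formula $\phi(X)-\phi(W)=\pi^{-1}\int\bar\partial\tilde\phi\,(G_X-G_W)\,d^2\zeta$ now proves the moment bound.

The three norm bounds follow; for the trace norm, note that either $\hat T=0$ or $d\ge c\sqrt n$. Finally, $\hat V_i/d=(D_i/d-T_i)+(T_i-\hat T_i)$. The variables $D_i/d-T_i$ have maximal mean one, and they concentrate uniformly by Bernstein's inequality. Hence $\hat d/d\to1$.
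\end{proof}

The second lemma uses the edge blocks of the weighted Ihara formula (Watanabe and Fukumizu, 2009). A \emph{configuration} is an array $Y=(Y_e)$, indexed by unordered pairs $e=\{j,k\}$ of distinct nodes, with $0\le Y_e\le d^{-1/2}$. The off-diagonal parts of $X$ and $M$ are configurations. Let $U_e=(e_j,e_k)\in\mR^{n\times2}$ and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For $z\in\cZ_\eta$, define
\begin{align}
\mathsf h(x)&=-xJ(I+xJ/z)^{-1}=-xJ+\frac{x^2}zI-\frac{x^3}{z^2}J(I+xJ/z)^{-1},\label{h}\\
H(Y)&=z-M+\sum_eU_e\{\mathsf h(Y_e)-\mathsf h(M_e)\}U_e^\top.\notag
\end{align}
Write $G=H(Y)^{-1}$ and $g_i=G_{ii}-1/z$, and put
$$\Sigma(Y)=\sum_i|g_i|^2,\qquad \Phi(Y)=\log|\det\{H(Y)/z\}|+\sum_e\log|1-Y_e^2/z^2| .$$
Finally, let $\sigma_i(Y)=\sum_{j\ne i}Y_{ij}^2-T_i$ and $\cG=\{Y:\max_i\sigma_i(Y)\le1+\eta\}$.

\begin{lemma}\label{lz}
Under (C1) and (C2), $\Prob(X\in\cG)\to1$. For large $n$, uniformly in $z\in\cZ_\eta$, we have $\|G\|\le C$ on $\cG$ and
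$$\E\big[\{\Sigma(X)+|\Phi(X)-\Phi(M)|^2\}\1(X\in\cG)\big]\le C .$$
\end{lemma}

\begin{proof}
\emph{Step 1: the resolvent bound.} Let $Y\in\cG$, so that $\sum_jY_{ij}^2\le C$ for each $i$. By \eqref{h}, $H(Y)$ is the sum of $\diag(z+\sigma_i/z)$, a real symmetric matrix, and a symmetric remainder whose absolute row sums are $O(d^{-1/2})$. The numbers $\im(z+\sigma_i/z)=(1-\sigma_i/|z|^2)\im z$ have a common sign and modulus at least $\eta^2/(1+\eta)$. Hence $\|G\|\le C$.

\emph{Step 2: changing one edge.} Let $Y^e$ be $Y$ with $Y_e$ replaced by zero; it also lies in $\cG$. A superscript $e$ denotes evaluation at $Y^e$. Put $\Gamma_e=U_e^\top G^eU_e-I/z$ and $x=Y_e$. Then
$$I+U_e^\top G^eU_e\,\mathsf h(x)=(I-x\Gamma_eJ)(I+xJ/z)^{-1},\qquad\det(I+xJ/z)=1-x^2/z^2 .$$
The determinant lemma and the Woodbury formula give the exact identities
\begin{align}
\Phi(Y)&=\Phi(Y^e)+\log|\det(I-x\Gamma_eJ)|,\label{one1}\\
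G&=G^e+xG^eU_eJ(I-x\Gamma_eJ)^{-1}U_e^\top G^e.\label{one2}
\end{align}
For $e=\{j,k\}$, put $\gamma_i=|G^e_{ij}|^2+|G^e_{ik}|^2$, so that $\sum_i\gamma_i\le C$. By \eqref{one2},
$$g_i=g_i^e+2xG^e_{ij}G^e_{ik}+O(x^2\|\Gamma_e\|\gamma_i).$$
Expanding the squares and using the Cauchy--Schwarz inequality, we find, for both $f=\Sigma$ and $f=\Phi$, that
\begin{equation}\label{affine}
f(Y)=f(Y^e)+x\,b_f(Y^e)+O(x^2Q_e).
\end{equation}
Here $b_f(Y^e)$ does not depend on $x$, and
$$Q_e=\|\Gamma_e\|_F^2+\sum_i|G^e_{ij}G^e_{ik}|^2+\sum_i\gamma_i|g_i^e|^2 .$$

\emph{Step 3: summing over edges.} By \eqref{one2}, $\|G-G^e\|\le CY_e$. The quantity $Q_e$ is the sum of the squared Euclidean norms of $\Gamma_e$, $(G^e_{ij}G^e_{ik})_i$, $(G^e_{ij}g^e_i)_i$ and $(G^e_{ik}g^e_i)_i$. Each of these arrays moves by $O(Y_e)$ when $G^e$ is replaced by $G$. Therefore
$$Q_e\le C\Big\{Y_e^2+|g_j|^2+|g_k|^2+|G_{jk}|^2+\sum_i|G_{ij}G_{ik}|^2+\sum_i(|G_{ij}|^2+|G_{ik}|^2)|g_i|^2\Big\}.$$
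The rows of $G$ have bounded norm and $\sum_eY_e^2\le Cn$. It follows that
\begin{equation}\label{sumQ}
\sum_eQ_e\le Cn\{1+\Sigma(Y)\}\qquad(Y\in\cG).
\end{equation}

\emph{Step 4: the initial value.} We have $H(M)=z-M$. For real $x$,
$$\frac1{z-x}-\frac1z=O(\min(1,|x|))\qquad\text{and}\qquad\frac1{z-x}-\frac1z=\frac x{z^2}+O(x^2).$$
At $Y=M$, we thus have $|g_i|\le C\min\{\ell_i,\ M_{ii}+(M^2)_{ii}\}$. This is $O(n^{-1/2})$ under either alternative of (C2). Hence $\Sigma(M)\le C$.

\emph{Step 5: interpolation.} For $s\in[0,1]$, independently over $e$, let $Y_e$ equal $X_e$ with probability $s$ and $M_e$ otherwise. Write $\E_s$ for the expectation. Since $\E_s\sigma_i\le1$, Bernstein's inequality gives $\max_i\sigma_i(Y^e)\le1+\eta/2$ outside an event of probability $ne^{-cd}$. When this inequality holds, $Y\in\cG$ for every value of $Y_e$. In particular, $\Prob(X\in\cG)\to1$.

Let $f$ be $\Sigma$ or $\Phi-\Phi(M)$, redefined to be zero outside $\cG$. Then $|f|\le Cn^2$; for the second choice, remove the edges one at a time using \eqref{one1}. The exceptional events thus contribute $o(1)$ to all sums below. Differentiating the product measure gives
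$$\frac{d}{ds}\E_sf=\sum_e\E_s\{f(Y|_{Y_e=X_e})-f(Y|_{Y_e=M_e})\}.$$
The variable $X_e$ is independent of $Y^e$ and has mean $M_e$. The linear terms in \eqref{affine} therefore cancel. By \eqref{basic} and \eqref{sumQ},
$$\Big|\frac d{ds}\E_sf\Big|\le\frac Cn\,\E_s\Big[\1(Y\in\cG)\sum_eQ_e\Big]+o(1)\le C(1+\E_s\Sigma).$$
Gronwall's inequality gives $\E_s\Sigma\le C$, and then $|\E_1f|\le C$ for $f=\Phi-\Phi(M)$. For this $f$, the Efron--Stein inequality, \eqref{one1} and \eqref{sumQ} give
$$\mathrm{Var}f(X)\le\sum_e\E\{f(X)-f(X^e)\}^2\le\frac Cn\,\E\Big[\1(X\in\cG)\sum_eQ_e\Big]+o(1)\le C.\qedhere$$
\end{proof}

\subsection*{S.3\quad Proof of Theorem \ref{t1}}

Apply Lemma \ref{lz} with $\eta/4$ in place of $\eta$. Let $z\in\cZ_{\eta/4}$, $r=z\sqrt d$ and $\hat H=z\{I+(\hat V-rA)/(r^2-1)\}$. Since $X_e\in\{0,d^{-1/2}\}$,
$$\hat H=z+\sum_eU_e\mathsf h(X_e)U_e^\top-\frac{z}{z^2-1/d}\,\hat T .$$
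By \eqref{h}, $M+\sum_eU_e\mathsf h(M_e)U_e^\top=\diag(M)+T/z+E_1$. The off-diagonal entries of $E_1$ are $O(n^{-3/2})$ and its diagonal entries are $O(n^{-1})$. Thus $\|E_1\|_F\le Cn^{-1/2}$ and $\|E_1\|_*\le C$. We obtain
$$\hat H=H(X)+\Delta+E_2,\qquad\Delta=\diag(M)+(T-\hat T)/z,\qquad E_2=E_1+O(1/d)\,\hat T .$$
By Lemma \ref{lv}, $\|\Delta\|_F+\|E_2\|_*=O_P(1)$ and $\|\Delta\|+\|E_2\|=o_P(1)$, uniformly in $z$. With probability tending to one, we may therefore expand the logarithm:
\begin{align*}
\log|Z(r)|-\Phi(X)&=\re\tr G(\Delta+E_2)+O(\|\Delta+E_2\|_F^2)\\
&=\re(\tr\Delta/z)+O_P(1)\{1+\Sigma(X)^{1/2}\}.
\end{align*}
The last line uses that $\Delta$ is diagonal, and its $O_P(1)$ factor is uniform in $z$. Also, $\sum_eM_e^4\le C$ gives
$$\Phi(M)=\log|\det(I-M/z)|-\re\sum_eM_e^2/z^2+O(1).$$
Put $b_1=\tr M$ and $b_2=\tr(T-\hat T)-\sum_eM_e^2$. The function
$$\Upsilon(z)=\log|Z(z\sqrt d)|-\log|\det(I-M/z)|-\re(b_1/z+b_2/z^2)$$
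is harmonic in the interior of $\cZ_{\eta/4}$ on the event just described. Lemma \ref{lz} and Fubini's theorem give $\int_{\cZ_{\eta/4}}|\Upsilon|^2|z|^{-4}d^2z=O_P(1)$. The interior gradient estimate on discs of radius $\eta/4$ then yields $\sup_{\cZ_{\eta/2}}|z|^{-2}|\partial_z\Upsilon|=O_P(1)$. Now
$$2z\,\partial_z\Upsilon=\frac{rZ'(r)}{Z(r)}-\sum_k\frac{\lambda_k}{r-\lambda_k}+\frac{b_1}z+\frac{2b_2}{z^2}.$$
Replace $z$ by $z(\hat d/d)^{1/2}$. Since $\hat d/d\to1$, this sends $\cZ_\eta$ into $\cZ_{\eta/2}$ with probability tending to one. \qed

\subsection*{S.4\quad Proofs of Theorems \ref{t2} and \ref{t3} and Corollary \ref{cor}}

Put $\varrho(y)=|S(y)-\1(y>0)|$.

\begin{lemma}\label{lk}
(i) We have $\varrho(y)\le C(1+|y|)^{-7}$, and $\int\varrho\to\pi/2$ as $\eta\to0$.

(ii) For $s\ge0$, the function $\varphi_s$ is entire, vanishes to order six at zero, and satisfies $|\varphi_s(y)|\le Ce^{|\im y|}$. Moreover,
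\begin{align}
|\varphi_s(y)-\1(y>s)|&\le\varrho(y-s)+C(1+s)^{-7}&&(y\ge0),\label{k1}\\
|\varphi_s(y)|&\le Cy^6(1+s)^{-7}&&(0\le y\le1).\label{k2}
\end{align}

(iii) For fixed $\eta$, $u'(t)\asymp1+t^{1/\nu-1}$ on $(0,\infty)$. As $\eta\to0$, $1/u'\to w_\nu$ uniformly on $(0,\infty)$.
\end{lemma}

\begin{proof}
The functions $S'$ and $y^jq(y)$ are Fourier transforms of smooth functions supported in $[-1,1]$. They decay rapidly on $\mR$, as do their derivatives, and they are $O(e^{|\im y|})$. Also $S(-\infty)=0$ and $S(\infty)=1$. This proves the bound on $\varrho$, the growth bound and \eqref{k1}. The last term of $\varphi_s$ removes its Taylor coefficients of order less than six. Its sixth derivative on $[0,1]$ is $O((1+s)^{-7})$, which proves \eqref{k2}.

Let $S_0$ be $S$ with $\kappa$ replaced by one. It is the classical best $L^1$ approximation of a step by a function of exponential type one (see Vaaler, 1985). For $y>0$, moving the integral to the lines $\re\xi=0$ and $\re\xi=1$ gives
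$$S_0(y)=1-\frac{\sin y}2\int_0^\infty\tanh(\pi x/2)e^{-xy}dx .$$
Since $\int_0^\infty|\sin y|e^{-xy}dy=\coth(\pi x/2)/(1+x^2)$ and $S_0(-y)=1-S_0(y)$, we get $\int|S_0-\1(y>0)|=\pi/2$. The Fourier transform of $S-S_0$ is a multiple of $(\kappa(\xi)-1)\cot(\pi\xi/2)\1(|\xi|\le1)$. This function and its derivative have $L^2$ norm $O(\sqrt\eta)$. Hence $\int|S-S_0|=O(\sqrt\eta)$, which completes (i).

For (iii), we have $1/u'(t)=\nu t^{1-1/\nu}/v'(t^{1/\nu})$. This gives the order of $u'$ on bounded intervals. For large $t$, the bound $|\im u|<\pi/4$ on a disc of radius $\eta$ gives $u'(t)\le C$. The inverse $y\mapsto\{v^{-1}(y)\}^\nu$ is univalent on the right half of the strip, with values in $\cD_\eta$. Whenever $u(t)>1$, Koebe's one-quarter theorem therefore gives
\begin{equation}\label{koebe}
1/u'(t)\le\frac{16}\pi\,\mathrm{dist}(t,\partial\cD_\eta)\le\frac{16}\pi\{(1-t)_++2\eta\}.
\end{equation}
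This proves the first assertion. As $\eta\to0$, the domain of $v$ converges to the unit disc in the sense of Carath\'eodory, so $v\to\operatorname{artanh}$ locally uniformly on that disc. Hence $1/u'\to w_\nu$ uniformly on $(0,1-\delta]$ for every $\delta>0$. For small $\delta$ and $\eta$, the bound \eqref{koebe} applies to all $t\ge1-\delta$ and covers the remaining range.
\end{proof}

For a symmetric matrix $Y$, let $N_Y(t)$ count its eigenvalues that exceed $t$ in absolute value.

\begin{lemma}\label{ll}
Under (C1), $\sup_{b\ge20}\,b\int_b^\infty|N_X(t)-N_M(t)|\,dt=O_P(K_e)$.
\end{lemma}

\begin{proof}
Use the eigenbasis of $M$, with a first block formed by the $K'\le K_e$ eigenvectors that have $\theta_k>1$. On $\mathcal A$, $\|X_{22}\|\le4$ and $\|X_{12}\|\le3$. For $t\ge b$, the number of eigenvalues of $X$ above $t$ equals that of $X_{11}+X_{12}(t-X_{22})^{-1}X_{21}$. The added matrix lies between $0$ and $(18/b)I$. The same holds for $-X$, so
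$$N_{X_{11}}(t)\le N_X(t)\le N_{X_{11}}(t-18/b),\qquad\int_b^\infty|N_X-N_{X_{11}}|\le18K'/b .$$
Next, with $s_k$ denoting singular values,
$$\int_b^\infty|N_{X_{11}}-N_M|=\sum_k|s_k(X_{11})\vee b-s_k(M_{11})\vee b| .$$
A nonzero term requires $\theta_k\ge b-3$, so there are at most $\|M\|_F^2/(b-3)^2\le Cn/b^2$ of them. By the inequalities of Cauchy--Schwarz and Mirsky, the sum is at most $C\sqrt n\,\|W_{11}\|_F/b$. Each entry of $W_{11}$ has second moment $O(1/n)$ by \eqref{basic}. Hence $\|W_{11}\|_F=O_P(K'/\sqrt n)$.
\end{proof}

\noindent{\bf The stochastic error.} Put $x_k=\lambda_k/\sqrt{\hat d}$. Let $\Xi=O_P(1)$ be the supremum in Theorem \ref{t1} over $\cZ_{\eta/2}$. Over the four roots of $z^4=-R^4$, both $z^{-1}$ and $z^{-2}$ sum to zero. Hence, for every $R\ge2$,
$$\hat J(R)=\sum_k\frac{x_k^4}{x_k^4+R^4}+O(\Xi R^3).$$
It follows that $m=O_P(1+K_e)$, and that $\log m/\log K_e\to1$ in probability if $K_e\to\infty$.

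Write $\omega(z)=\{1+(z/R)^4\}^{-1}$ and $\psi_t=f_t\omega+1-\omega$. The function $f_t\omega$ is analytic in $\cD_\eta$, is $O(z^3)$ at zero, and is $O(|z|^{-4})$ at infinity. By Cauchy's formula, the integral in \eqref{est} sends $x/(z-x)$ to $f_t(x)\omega(x)$, and sends $z^{-1}$ and $z^{-2}$ to zero. On the contour, $|f_t|\le Ce^{\pi\Omega/4}=Cm^{1-\eta}$. Therefore
\begin{equation}\label{noise}
\sup_{0<t\le B}\Big|\hat N(t\sqrt{\hat d})-\sum_k\psi_t(x_k)\Big|\le C\,\Xi\,m^{1-\eta}R^3=C\,\Xi\,m^{1-\eta}\log^{12}m .
\end{equation}

\noindent{\bf The bias.} Let $x$ be real, with $x\ge0$ if $\nu=2$, and let $0<t\le B$. Put $y=\Omega u(|x|)$ and $s=\Omega u(t)$. Then
\begin{equation}\label{bias}
\mathcal E_t(x):=|\psi_t(x)-\1(|x|>t)|\le|\varphi_s(y)-\1(y>s)|+(x/R)^4\,\1(|x|\le t).
\end{equation}
For $y\le s$ we have $|\varphi_s(y)|\le C(y/s)^6$. This follows from \eqref{k2} if $y\le1$, from \eqref{k1} if $1\le y\le s/2$, and from boundedness otherwise. By Lemma \ref{lk}(iii), $y/s\le C|x/t|^{1/\nu}$ when $|x|\le t$. Thus
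\begin{equation}\label{small}
\mathcal E_t(x)\le C\min(1,|x/t|^3),\qquad\int_0^B\mathcal E_t(x)\,dt\le C|x| .
\end{equation}
For any $a'\ge0$, \eqref{k1} and \eqref{bias} also give
\begin{equation}\label{three}
\int_{a'}^B\mathcal E_t(x)\,dt\le\int_{a'}^\infty\varrho\big(y-\Omega u(t)\big)dt+C\int_{a'}^\infty\{1+\Omega u(t)\}^{-7}dt+B^{-3}.
\end{equation}
Since $u(t)\ge ct^{1/\nu}$, the second term is $O(\Omega^{-\nu})$. It is $O(\Omega^{-7})$ if $a'$ is bounded away from zero.

In the first term, substitute $\xi=y-\Omega u(t)$. Because $1/u'$ is bounded, $|t-(|x|\vee a')|\le|t-|x||\le C|\xi|/\Omega$. The function $w_\nu$ is H\"older continuous with exponent $1/2$. Writing $\epsilon_\eta=\sup|1/u'-w_\nu|$, we find that the first term is at most
\begin{equation}\label{main}
\Omega^{-1}\{w_\nu(|x|\vee a')+\epsilon_\eta\}\int\varrho+C\Omega^{-3/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t2}]
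Let $a'=a(d/\hat d)^{1/2}$. Integrate \eqref{noise} over $t\le B$, and apply Lemma \ref{ll} with $b=B(\hat d/d)^{1/2}$, recalling that $B\ge25$. This gives
\begin{equation}\label{total}
\cL_a\le\{1+o_P(1)\}\sum_k\int_{a'\wedge B}^B\mathcal E_t(x_k)\,dt+O_P(1)\Big(m^{1-\eta}\log^{14}m+\frac{K_e}{\log^2m}\Big).
\end{equation}
When $K_e\to\infty$, the last term is $o_P(K_e/\log K_e)$. For any fixed $\epsilon>0$ and large $n$,
$$\sum_k\min(\theta_k,\epsilon/\log K_e)\ge\epsilon K_e/\log K_e ,$$
so this term can be absorbed into either of the asserted bounds.

By \eqref{small}--\eqref{main}, each integral in \eqref{total} is at most $C\min(|x_k|,1/\Omega)$. This proves (a). If $(\nu,a)\ne(1,0)$, the last two terms of \eqref{three} are $O(\Omega^{-2})$. Also $w_\nu(|x_k|\vee a')=w_\nu(\theta_k\vee a)+o_P(1)$, uniformly in $k$. As $\eta\to0$, we have $\epsilon_\eta\to0$ and
$$\frac{\log m}\Omega\int\varrho\ \longrightarrow\ \frac\pi4\cdot\frac\pi2=\frac{\pi^2}8 .$$
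Part (b) now follows from \eqref{small} and \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By passing to subsequences, it suffices to treat two cases. If $K_e\ge\Km/\log^8\Km$, then $\log K_e\sim\log\Km$, and Theorem \ref{t2} applies. Otherwise, we use \eqref{total}, whose derivation does not need $K_e\to\infty$. With H\"older's inequality, it gives
$$\cL_0\le C\sum_k\min(\theta_k,1)+O_P(1+K_e)\le C\Km^{3/4}K_e^{1/4}+O_P(1+K_e).$$
The right side is $o_P(\Km/\log\Km)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The assumption on $t$ implies that $s=\Omega u(t)\to\infty$ in probability. Consider the indices with $|\theta_k/t-1|>\delta$. With probability tending to one, each such $|x_k|$ lies on the same side of $t$ as $\theta_k$, and $||x_k|/t-1|\ge\delta/2$. Lemma \ref{lk}(iii) then gives $|y-s|\ge c_\delta s$ for $y=\Omega u(|x_k|)$. By \eqref{k1} and \eqref{k2},
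$$|\varphi_s(y)-\1(y>s)|\le C_\delta s^{-7}\min(1,y^6)\le C_\delta s^{-1}\min(1,|x_k/t|^3).$$
The last term of \eqref{bias} is at most $R^{-4}\min(1,|x_k/t|^3)$. Each remaining index contributes at most $C$, by \eqref{small}. The error in \eqref{noise} is $o_P(K_e)$, and $K_e\le\sum_k\min(1,\theta_k/t)^3$. This proves the inequality.

Under the assumptions of the last assertion, $K\to\infty$ and $K\ge K_e\ge Kt^4\ge K/\log^8K$ for large $n$. Hence $\log K_e\sim\log K$, and the inequality applies with $\delta=1/2$.
\end{proof}

\subsection*{S.5\quad Proof of Theorem \ref{t4}}

Corollary \ref{cor}, and Theorem \ref{t3} with $t=\vartheta_n/2$, hold along every sequence of matrices in the relevant classes. They therefore hold uniformly, which proves the upper bounds. For the lower bounds, we use two priors with nearly matching moments, in the tradition of Lepski et al. (1999) and Wu and Yang (2019). See Polyanskiy and Wu (2019) for the use of complex analysis in such constructions.

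\medskip\noindent{\bf The priors.} Put $d_0=np(1-p)$. Let $\mu$ be a measure on $[-1,1]$ of mass at most $\Km$. Let $\mathcal X=\{(x_l,\xi_l)\}$ consist of the points $x_l$ of a Poisson process with intensity $\mu$, carrying independent uniform marks $\xi_l\in\{\pm1\}^n$. Define
\begin{equation}\label{prior}
P=p\1\1^\top+\frac{\sqrt{d_0}}n\sum_lx_l\,\xi_l\xi_l^\top .
\end{equation}
Let $\mathbb Q_\mu$ be the resulting law of $A$, with probabilities truncated to $[0,1]$ if necessary. Call $\mathcal X$ \emph{regular} if
$$\max_{i\ne j}|P_{ij}/p-1|\le4\{\Km\min(\Km,\log n)/(np)\}^{1/2}.$$
The right side tends to zero by (C3). There are at most $2\Km$ points outside an event of probability $e^{-c\Km}$. Hoeffding's inequality then shows that $\mathcal X$ is irregular with probability at most $e^{-c\Km}+n^{-2}=o(1/\Km)$.

\begin{lemma}\label{lp}
Fix $\tau\in(0,1)$. For two such measures $\mu_0,\mu_1$,
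$$\mathrm{TV}(\mathbb Q_{\mu_0},\mathbb Q_{\mu_1})\le(1-\tau)^{-1/4}\sup_{k\ge1}\tau^{-k}\Big|\int x^k\,d(\mu_1-\mu_0)\Big|+o(1).$$
\end{lemma}

\begin{proof}
Let $\phi(A)\in[0,1]$ be a test, and put $f(\mathcal X)=\E(\phi\mid\mathcal X)$ and $\mu_s=(1-s)\mu_0+s\mu_1$. Differentiating the series for the Poisson expectation gives
\begin{equation}\label{russo}
\frac d{ds}\E_{\mu_s}f=\E_{\mu_s}\int\big\{\E_\xi f(\mathcal X\cup\{(x,\xi)\})-f(\mathcal X)\big\}\,(\mu_1-\mu_0)(dx).
\end{equation}
Irregular configurations contribute $o(1)$. Fix a regular $\mathcal X$. Adding one point keeps the edge probabilities in $(0,1)$, and the corresponding likelihood ratio is
$$\mathsf L_x=\E_\xi\prod_{i<j}\Big\{1+x\xi(i)\xi(j)\frac{\sqrt{d_0}}n\frac{A_{ij}-P_{ij}}{P_{ij}(1-P_{ij})}\Big\}=1+\sum_{k\ge1}x^k\mathsf L^{(k)} .$$
Here $\mathsf L^{(k)}$ is a sum over the graphs with $k$ edges in which all degrees are even. Given $\mathcal X$, the terms belonging to distinct graphs are orthogonal. For large $n$, regularity gives $\tau^2d_0/\{n^2P_{ij}(1-P_{ij})\}\le\tau/n$. Hence
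$$\sum_{k\ge1}\tau^{2k}\|\mathsf L^{(k)}\|_2^2\le\E_\xi\prod_{i<j}\Big\{1+\frac\tau n\xi(i)\xi(j)\Big\}\le\E_\xi\exp\Big[\frac\tau{2n}\Big\{\sum_i\xi(i)\Big\}^2\Big]\le(1-\tau)^{-1/2}.$$
The inner integral in \eqref{russo} equals $\E\{\phi\sum_{k\ge1}\mathsf L^{(k)}\int x^kd(\mu_1-\mu_0)\mid\mathcal X\}$. Apply the Cauchy--Schwarz inequality and orthogonality, and integrate over $s$.
\end{proof}

\begin{lemma}\label{lc}
Let $b$ be a real function that is the Fourier transform of a smooth function supported in $[-\gamma,\gamma]$, where $\gamma<\pi$. Put $x(y)=\tau\tanh^\nu y$. For $y_0\in\mR$ and $0<h\le1$, define the signed measure
$$\varsigma=\sum_{j\in\mathbb Z}(-1)^jb(j)\,\delta_{x(y_0+jh)} .$$
Then $\sum_{j\text{ even}}b(j)=\sum_{j\text{ odd}}b(j)=\frac12\int b$. Moreover, for all $k\ge1$,
$$\Big|\int x^kd\varsigma\Big|\le C_b\,\tau^k\exp\Big\{-\frac{(\pi-\gamma)\pi}{4h}\Big\}.$$
\end{lemma}

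\begin{proof}
The first assertion is Poisson summation. Let $f(y)=b(y)x(y_0+hy)^k$ and $Y=\pi/(4h)$. Since $|\tanh|\le1$ on $\{|\im y|\le\pi/4\}$, the function $f$ is analytic on $\{|\im y|\le Y\}$ and bounded there by $C_b\tau^ke^{\gamma Y}(1+|y|)^{-2}$. Shifting the contour gives $|\int f(y)e^{-i\pi ly}dy|\le C_b\tau^ke^{(\gamma-\pi|l|)Y}$. By Poisson summation, $\sum_j(-1)^jf(j)$ is the sum of these integrals over odd $l$.
\end{proof}

\noindent{\bf Membership in the classes.} The measures used below have mass at most $(1-c)\Km$. With probability tending to one, $\mathcal X$ is then regular and has fewer than $\Km$ points. Regularity gives $d/d_0\to1$.

For an $n\times k$ matrix with independent isotropic sub-Gaussian rows and $k\le n$, the normalized Gram matrix is within $C\sqrt{k/n}$ of the identity with probability at least $1-2e^{-k}$ (Vershynin, 2018, Theorem 4.6.1). We apply this with $k=\Km$, adding extra marks if needed and multiplying each row by an independent sign. The Gram matrix of $n^{-1/2}(\1,\xi_1,\xi_2,\ldots)$ is thus $I+O(n^{-1/4})$ in norm. By Ostrowski's theorem, the nonzero eigenvalues of $P$ are $np$ and the nonzero $\sqrt{d_0}\,x_l$, up to factors $1+O(n^{-1/4})$. The projection onto the range of $P$ has diagonal entries at most $2\Km/n\le n^{-1/2}$.

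Consequently, $P\in\mathcal P_1$ with probability tending to one, provided that
\begin{equation}\label{diag}
\Prob\Big(\Big|\sum_lx_l\Big|\le\sqrt{np}/2\Big)\to1,
\end{equation}
which controls the diagonal of $P$. If $\mu$ is supported in $[0,1]$, then also $P\in\mathcal P_2$.

\medskip\noindent{\bf Lower bound in (a).} Fix a small $\epsilon>0$. Since $x'(y)=\tau w_\nu(\tanh^\nu y)$ for $y>0$, we can choose $\tau<1$ and $y_0>0$ with
$$x(y_0)>a,\qquad x'(y_0)\ge(1-\epsilon)\sup_{t\ge a}w_\nu(t).$$
In Lemma \ref{lc}, take $\gamma=\pi\epsilon/2$, $b\ge0$ with $\int b=2$, and
$$h=\frac{(1-\epsilon)\pi^2}{4\log\Km}.$$
Let $\mu_0$ and $\mu_1$ equal $(1-\epsilon)\Km\sum_jb(j)\delta_{x(y_0+jh)}$, summed over even and odd $j$, respectively. The supremum in Lemma \ref{lp} is at most $C\Km^{1-(1-\epsilon/2)/(1-\epsilon)}\to0$.

For $\nu=2$, \eqref{diag} follows from $\Km\le\sqrt{np}/4$. For $\nu=1$, replace each measure by its symmetrization about zero. This does not increase the moment differences, and it gives $\sum_lx_l=O_P(\Km^{1/2})$, so \eqref{diag} holds again. In both cases $\mathrm{TV}(\mathbb Q_{\mu_0},\mathbb Q_{\mu_1})\to0$.

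Fix $a_1\in(a,x(y_0))$. For $t\ge0$, let $\phi(t)$ be the distance from $t$ to the set
$$[0,a_1]\cup[1,\infty)\cup\{x(y_0+jh):j\text{ even},\ y_0+jh>0\}.$$
This function is $1$-Lipschitz and is $O(h)$ on $[0,\tau]$. For every fixed odd $j$, we have $\phi(x(y_0+jh))/h\to x'(y_0)$. Define
$$\Psi=\sum_k\phi(|\lambda_k|/\sqrt{d_0})=\frac1{\sqrt{d_0}}\int_0^\infty\phi'(\lambda/\sqrt{d_0})\,N(\lambda)\,d\lambda .$$
Our description of the eigenvalues gives $\Psi=\sum_l\phi(|x_l|)+o_P(h\Km)$. The Poisson sum has variance $O(h^2\Km)$. Dominated convergence shows that $\Psi/(h\Km)$ tends in probability to $0$ under $\mu_0$, and to $(1-\epsilon)x'(y_0)$ under $\mu_1$.

Substituting any estimator $\hat N$ into the integral gives an estimator $\hat\Psi$ with $|\hat\Psi-\Psi|\le\{1+o(1)\}\cL_a$ on regular configurations. Suppose that, along a subsequence,
$$\cL_a\le\tfrac12(1-2\epsilon)\,x'(y_0)\,h\Km$$
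with probability at least $0.9$ throughout $\mathcal P_\nu$. Thresholding $\hat\Psi$ at the midpoint would then distinguish $\mathbb Q_{\mu_0}$ from $\mathbb Q_{\mu_1}$ with both error probabilities at most $0.1+o(1)$. This is impossible. Letting $\epsilon\to0$ gives $\liminf\mathcal R_\nu(a)\log\Km/\Km\ge c^*_\nu(a)$, including the case $(\nu,a)=(1,0)$.

\medskip\noindent{\bf Lower bound in (b).} Suppose that $\vartheta_n^{1/\nu}\log\Km\le C_0$ along a subsequence, where $C_0\ge1$. In Lemma \ref{lc}, take $\tau=1/2$, $\gamma=1$, $y_0=0$ and $h=\vartheta_n^{1/\nu}/C_0\le1/\log\Km$. After multiplying $b$ by a polynomial, we may assume that $b(0)=1$ and $b(j)=0$ for $1\le|j|\le5C_0$.

Then $\varsigma'=\varsigma-\delta_0$ has total mass $-1$. For large $n$ it is supported in $\{|x|\ge2\vartheta_n\}$, and in the positive half-line if $\nu=2$. Since $b$ decays rapidly, $\int|x|^k\,d|\varsigma'|\le C\vartheta_n^k$ for $k=0,1,2$. Let $\varsigma'_\pm$ be the positive and negative parts of $\varsigma'$, and put
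$$\mu_0=\tfrac12\Km\delta_{2\vartheta_n}+\epsilon\Km\varsigma'_+,\qquad\mu_1=\tfrac12\Km\delta_{2\vartheta_n}+\epsilon\Km\varsigma'_- ,$$
where $\epsilon>0$ is a small constant.

Both masses lie in $[\Km/2,3\Km/4]$. By Chebyshev's inequality, $\sum_l|x_l|\le2\Km\vartheta_n\le\sqrt{np}/2$ with probability tending to one, which gives \eqref{diag}. Both priors therefore concentrate on the matrices considered in (b). The supremum in Lemma \ref{lp} is at most $C\Km^{1-(\pi-1)\pi/4}\to0$, so the two laws of $A$ merge in total variation. On the other hand, $K/\Km$ concentrates at values that differ by $\epsilon$ under the two priors. No estimator can be ratio-consistent under both. \qed

\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Airoldi, E. M., Blei, D. M., Fienberg, S. E. and Xing, E. P. (2008). Mixed membership stochastic blockmodels. \emph{Journal of Machine Learning Research} 9.

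Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability} 44.

Bass, H. (1992). The Ihara--Selberg zeta function of a tree lattice. \emph{International Journal of Mathematics} 3.

Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Advances in Mathematics} 227.

Bordenave, C., Chafa\"i, D. and Garc\'ia-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probability Theory and Related Fields} 182.

Bordenave, C., Lelarge, M. and Massouli\'e, L. (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Annals of Probability} 46.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.

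Coste, S. (2023). Sparse matrices: convergence of the characteristic polynomial seen from infinity. \emph{Electronic Journal of Probability} 28.

Dong, D. and McKenzie, T. (2026). The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672.

Han, Y., Lee, J. O. and Yang, W. (2023). Spectral properties and weak detection in stochastic block models. arXiv:2309.08183.

Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5.

Jung, J. H., Chung, H. W. and Lee, J. O. (2020). Weak detection in the spiked Wigner model with general rank. arXiv:2001.05676.

Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. \emph{Physical Review E} 83.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Annals of Statistics} 45.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

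Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probability Theory and Related Fields} 162.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Saade, A., Krzakala, F. and Zdeborov\'a, L. (2014). Spectral clustering of graphs with the Bethe Hessian. \emph{Advances in Neural Information Processing Systems} 27.

Stephan, L. and Massouli\'e, L. (2020). Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.

Th\'epaut, S. and Verzelen, N. (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bulletin of the American Mathematical Society} 12.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

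Watanabe, Y. and Fukumizu, K. (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. \emph{Advances in Neural Information Processing Systems} 22.

Wolfe, P. J. and Olhede, S. C. (2013). Nonparametric graphon estimation. arXiv:1309.5936.

Wu, Y., Ding, X., Zhang, J., Lan, W. and Tsai, C.-L. (2026). A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47.

Wu, Y., Zhang, J., Lan, W. and Tsai, C.-L. (2024). An eigengap ratio test for determining the number of communities in network data. arXiv:2409.05276.
}

\end{document}
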